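\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Tp}{T_{\mathrm p}}
\newcommand{\phip}{\phi_{\mathrm p}}
\newcommand{\etac}{\eta_{\mathrm{carnot}}}
\newcommand{\Hlo}{\underline H_c}
\newcommand{\Hhi}{\overline H_c}
\newcommand{\dt}{\,\mathrm dt}

\title{Bounds on optimal energy conversion --\\ Short proofs in the port-Hamiltonian setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two main results of Pan, Worthmann, Schaller and Faulwasser on two-port port-Hamiltonian systems with compact constraints and a prescribed minimum mean output power. The first states that the optimal finite-horizon efficiency tends to the optimal cyclic efficiency. It assumes that a reachable optimal cycle exceeds the prescribed power, and that optimal trajectories can be closed to feasible cycles in bounded time. The second is a Carnot bound for block-diagonal systems with a scalar storage coordinate whose co-energy variable is nonnegative. We obtain the first from mean values and one linear inequality, and the second by differentiating a single exergy-type function. Both proofs also yield error terms of order $1/T$ in the horizon $T$. An example shows that the strict power surplus in the first result cannot be omitted.
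\end{abstract}

\section{Introduction}

Two questions arise for any device that turns energy supplied at one port into energy delivered at another. Is periodic operation the best one can do over a long time? And does the structure of the device limit its efficiency? For port-Hamiltonian (pH) systems, \citet{SJ21,SJ22} identified a block-diagonal structure that obstructs energy conversion, and computed the efficiency of Carnot-like cycles in that class.

Recently, \citet{PWSF26} answered both questions in an optimal control setting. Under reachability conditions and a strict feasibility condition, their Theorems~1 and~2 bound the long-horizon optimal efficiency by cyclic efficiencies, and their Corollary~1 identifies the limit. For block-diagonal systems with a scalar storage coordinate and a nonnegative co-energy variable, their Theorem~3 and Proposition~3 give a Carnot bound for all cycles and for long horizons. We know of no other proof of these statements.

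Their proof of the limit bounds the denominators by the available storage, counts the periods of a three-phase trajectory, and compares perturbed quotients. Their proof of the Carnot bound first replaces both port energies by integrals of an internal power. It then splits that power by sign, estimates the two parts separately, and matches the upward and downward variations of the storage coordinate. Non-periodic trajectories need a second argument, in which these variations are shown to diverge. We avoid these steps by deriving every upper bound from an inequality that is linear in the port energies.

The tools are classical. Replacing a quotient by a weighted difference is the basic device of fractional programming \citep{Jag66,Din67}. Comparing long trajectories with reachable cycles is standard in long-run average control; see \citet{BG18}, and \citet{Bri13} for planar problems with a quotient cost and averaged constraints. Our two comparison trajectories are those of \citet{PWSF26}, so in that part only the estimates are simplified. For the Carnot bound we take a different route, using the analogue of the availability, or exergy, of thermodynamics \citep{Kee51}. Availability was used as a storage function by \citet{YA97}, and exergy appears in pH modeling and control in \citet{LKL21} and \citet{Phi24}. The closest precursor for block-diagonal systems is the partial Legendre transform of \citet{SJ22}, which is a storage function as long as the output at the first port is constant. We instead freeze the multiplier in that transform at a lower bound of the co-energy variable. This gives an inequality along every trajectory.

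The contributions are as follows.
i)~We reprove the asymptotic lower and upper bounds under the hypotheses of Theorems~1 and~2 of \citet{PWSF26}, with error $O(1/T)$.
ii)~Under their structural hypothesis, we obtain the cyclic and the asymptotic Carnot bound together from one dissipation inequality.
iii)~We show that the strict feasibility assumed in their Theorem~1 must also be understood in their Corollary~1, whose statement does not repeat it.
No proof below relies on a cited result.

Sections~\ref{sec:problem} and~\ref{sec:ocp} introduce the system and the optimization problems. Section~\ref{sec:asymptotic} treats long horizons. Sections~\ref{sec:block} and~\ref{sec:carnot}, which do not depend on Section~\ref{sec:asymptotic}, prove the Carnot bound. The example is in Section~\ref{sec:example}, followed by conclusions in Section~\ref{sec:conclusion}.

\section{Problem statement}\label{sec:problem}

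Consider the two-port pH system
\begin{equation}\label{eq:ph}
\begin{aligned}
\dot x&=\bigl(J(x)-R(x)\bigr)H_x(x)+B_1(x)u_1+B_2(x)u_2,\\
y_i&=B_i^\top(x)H_x(x),\qquad i=1,2.
\end{aligned}
\end{equation}
The matrices $J=-J^\top$, $R=R^\top\succeq0$ and $B_i$ are continuous in $x$. The Hamiltonian $H\ge0$ is continuously differentiable, with gradient $H_x$.

Fix compact state and input sets $\mathbb X$ and $\mathbb U$. A \emph{trajectory} on $[0,T]$ consists of an absolutely continuous $x$ with values in $\mathbb X$ and a measurable $u$ with values in $\mathbb U$ that satisfy \eqref{eq:ph} almost everywhere. It is a \emph{cycle} of period $T>0$ if $x(T)=x(0)$. By compactness, the port powers $s_i\doteq u_i^\top y_i$ satisfy $|s_i|\le p_i$ for constants $p_1,p_2$.

With $[a]_+\doteq\max\{a,0\}$, the port energies of a trajectory are
\[
E_1\doteq\int_0^T s_1\dt,\qquad
E_{1,+}\doteq\int_0^T[s_1]_+\dt,\qquad
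E_2\doteq-\int_0^T s_2\dt .
\]
Its efficiencies are $\eta\doteq E_2/E_1$ and $\eta_+\doteq E_2/E_{1,+}$, each defined when its denominator is positive. To treat both at once, fix $\phi\in\{\eta,\eta_+\}$ and write $\phi=E_2/D$, where $D=E_1$ or $D=E_{1,+}$. Integrating $\dot H=s_1+s_2-H_x^\top RH_x\le s_1+s_2$ gives
\begin{equation}\label{eq:passive}
D\ge E_1\ge E_2+H(x(T))-H(x(0)).
\end{equation}

\section{Finite-horizon and cyclic conversion problems}\label{sec:ocp}

Fix $p>0$. A trajectory on $[0,T]$ is \emph{feasible} if
\begin{equation}\label{eq:feasible}
E_2\ge pT .
\end{equation}
By \eqref{eq:passive}, a feasible cycle has $D\ge E_2>0$, so its efficiency lies in $(0,1]$. Likewise, a feasible trajectory from $x_0$ has $D>0$ if $T>H(x_0)/p$. For such $T$ and for $\Tp>0$, define
\begin{align*}
\phi^\star(x_0,T)&\doteq\sup\{\phi:\text{feasible trajectories on $[0,T]$ with $x(0)=x_0$}\},\\
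\phip(\Tp)&\doteq\sup\{\phi:\text{feasible cycles of period $\Tp$}\},\\
\phip^\star&\doteq\sup_{\Tp>0}\phip(\Tp),
\end{align*}
where $\sup\emptyset=-\infty$. These are the optimal values studied by \citet{PWSF26}. The following observation converts a linear energy bound into an efficiency bound.

\begin{lemma}[From energies to efficiencies]\label{lem:linear}
Let $\lambda,C\ge0$ and $T>C/p$. If a feasible trajectory on $[0,T]$ satisfies $E_2\le\lambda D+C$, then $D>0$ and
\[
\phi\le\lambda\,\frac{pT}{pT-C}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:feasible}, $\lambda D\ge E_2-C\ge\bigl(1-\frac{C}{pT}\bigr)E_2>0$. Divide by $D$.
\end{proof}

\section{Asymptotic efficiency and cyclic operation}\label{sec:asymptotic}

Throughout this section, $x_0\in\mathbb X$ is fixed and $O(\cdot)$ refers to $T\to\infty$.

\subsection{Lower bound}

\begin{assumption}[Reachable cycle with a surplus]\label{ass:reach}
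There are a cycle $\Gamma$ of period $\Tp$ with $E_2>p\Tp$ and a trajectory, not necessarily feasible, from $x_0$ to a state on $\Gamma$.
\end{assumption}

The hypotheses of Theorem~1 of \citet{PWSF26} provide such a cycle, with efficiency $\phi(\Gamma)=\phip(\Tp)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption~\ref{ass:reach},
\[
\phi^\star(x_0,T)\ge\phi(\Gamma)-O(1/T).
\]
In particular, $\liminf_{T\to\infty}\phi^\star(x_0,T)\ge\phip(\Tp)$ if $\Gamma$ is optimal for its period.
\end{theorem}

\begin{proof}
Let $e>p$ and $d>0$ be the values of $E_2/\Tp$ and $D/\Tp$ on $\Gamma$. Steer $x_0$ to $\Gamma$ and follow $\Gamma$ forever. Let $E_2(T)$ and $D(T)$ be the energies of this trajectory on $[0,T]$. The functions $E_2(T)-eT$ and $D(T)-dT$ are continuous and eventually periodic, hence bounded. Since $e>p$, the restriction to $[0,T]$ is therefore feasible for all large $T$. Its efficiency is
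\[
\frac{eT+O(1)}{dT+O(1)}=\phi(\Gamma)+O(1/T).\qedhere
\]
\end{proof}

\subsection{Upper bound}

\begin{assumption}[Closing in bounded time]\label{ass:close}
There is $\bar T\ge0$ such that, for all large $T$, some trajectory attaining $\phi^\star(x_0,T)$ can be continued to a feasible cycle of period at most $T+\bar T$.
\end{assumption}

This is Assumption~2 of \citet{PWSF26}, required here only for large horizons.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass:close} hold and put $C\doteq(p_1+p_2)\bar T$. Then, for all large $T$,
\[
\phi^\star(x_0,T)\le\phip^\star\,\frac{pT}{pT-C}.
\]
In particular, $\limsup_{T\to\infty}\phi^\star(x_0,T)\le\phip^\star$.
\end{theorem}

\begin{proof}
Let $E_2,D$ be the energies of the optimal trajectory, and $E_2',D'$ those of the feasible cycle that continues it. Since $0<\phip^\star\le1$ and $|s_i|\le p_i$,
\[
E_2-p_2\bar T\;\le\;E_2'\;\le\;\phip^\star D'\;\le\;\phip^\star D+p_1\bar T .
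\]
Apply Lemma~\ref{lem:linear} with $\lambda=\phip^\star$.
\end{proof}

The two bounds meet when $\Gamma$ is optimal over all periods.

\begin{corollary}[Asymptotic efficiency]\label{cor:limit}
Let Assumptions~\ref{ass:reach} and~\ref{ass:close} hold with $\phi(\Gamma)=\phip^\star$. Then
\[
\phi^\star(x_0,T)=\phip^\star+O(1/T).
\]
\end{corollary}

This gives Corollary~1 of \citet{PWSF26}, read with the surplus hypothesis of the theorem from which they derive it. Without that hypothesis the statement is false; see Section~\ref{sec:example}.

\begin{remark}[Dissipative systems]
So far we have used only that trajectories can be shifted in time, restricted and concatenated, that $s_1,s_2$ are bounded, and that \eqref{eq:passive} holds with $H\ge0$. The same proofs therefore apply to a time-invariant system that is dissipative in the sense of \citet{Wil72} for a supply rate $s_1+s_2$ with bounded summands. This is the setting of Corollary~2 of \citet{PWSF26}.
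\end{remark}

\section{A dissipation inequality in block-diagonal form}\label{sec:block}

We now let $x=(x_1,x_2)$ and suppose that \eqref{eq:ph} has the form
\begin{equation}\label{eq:block}
\begin{aligned}
\dot x_i&=\bigl(J_i(x)-R_i(x)\bigr)H_{x_i}(x)+G_i(x)u_i,\\
y_i&=G_i^\top(x)H_{x_i}(x),\qquad i=1,2.
\end{aligned}
\end{equation}
As $J_i$ is skew-symmetric,
\begin{equation}\label{eq:power}
H_{x_i}^\top\dot x_i=s_i-r_i,\qquad r_i\doteq H_{x_i}^\top R_iH_{x_i}\ge0 .
\end{equation}

\begin{assumption}[Scalar storage coordinate]\label{ass:scalar}
We have $H(x_1,x_2)=\widetilde H(c(x_1),x_2)$ for continuously differentiable real-valued functions $c$ and $\widetilde H$. The co-energy variable $H_c\doteq\partial\widetilde H/\partial c$ satisfies $0\le\Hlo\le H_c\le\Hhi$ on $\mathbb X$, for constants $\Hlo$ and $\Hhi>0$.
\end{assumption}

This is Assumption~4 of \citet{PWSF26}. The condition $\Hhi>0$ is implicit there, since it is needed to define the Carnot efficiency
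\[
\etac\doteq1-\Hlo/\Hhi .
\]

\begin{proposition}[Exergy inequality]\label{pro:exergy}
Let Assumption~\ref{ass:scalar} hold and put
\[
V(x)\doteq H(x)-\Hlo\,c(x_1).
\]
Then $\dot V\le\etac[s_1]_++s_2$ almost everywhere along every trajectory of \eqref{eq:block}.
\end{proposition}

\begin{proof}
Let $\theta\doteq1-\Hlo/H_c$, with $\theta\doteq1$ if $\Hlo=0$. In both cases $0\le\theta\le\etac$ and $H_c-\Hlo=\theta H_c$. The chain rule gives $H_c\dot c=H_{x_1}^\top\dot x_1$, so by \eqref{eq:power},
\begin{equation}\label{eq:balance}
\dot V=\theta H_c\dot c+H_{x_2}^\top\dot x_2=\theta(s_1-r_1)+s_2-r_2\le\etac[s_1]_++s_2 .
\end{equation}
\end{proof}

\section{Carnot efficiency bound}\label{sec:carnot}

Parts i) and ii) of the next theorem contain, respectively, Theorem~3 and Proposition~3 of \citet{PWSF26}.

\begin{theorem}[Carnot bound]\label{thm:carnot}
Consider system \eqref{eq:block} under Assumption~\ref{ass:scalar}.
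\begin{itemize}
\item[i)] Every cycle with $E_{1,+}>0$ satisfies $\eta_+\le\etac$.
\item[ii)] Let $x_0\in\mathbb X$ and $C\doteq V(x_0)-\min_{\mathbb X}V$. Every feasible trajectory from $x_0$ with $T>C/p$ satisfies
\[
\eta_+\le\etac\,\frac{pT}{pT-C}.
\]
In particular, $\limsup_{T\to\infty}\eta_+^\star(x_0,T)\le\etac$.
\end{itemize}
\end{theorem}

\begin{proof}
Integrating \eqref{eq:balance} gives
\[
E_2\le\etac E_{1,+}+V(x(0))-V(x(T)).
\]
On a cycle the last two terms cancel, which proves i). For a trajectory from $x_0$ they contribute at most $C$, and Lemma~\ref{lem:linear} proves ii).
\end{proof}

\begin{remark}[Equality]
On a cycle, the identity in \eqref{eq:balance} gives
\[
\etac E_{1,+}-E_2=\oint\Bigl((\etac-\theta)[s_1]_++\theta[-s_1]_++\theta r_1+r_2\Bigr)\dt ,
\]
and all four terms are nonnegative. Let $\Hlo>0$ and $E_{1,+}>0$. Then $\eta_+=\etac$ if and only if the following hold almost everywhere: $r_2=0$; $H_c=\Hhi$ wherever $s_1>0$; and $H_c=\Hlo$ wherever $s_1<0$ or $r_1>0$. This agrees with the Carnot cycle that \citet{PWSF26} find numerically for a gas--piston system.
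\end{remark}

\begin{remark}[Relation to classical thermodynamics]
If $c$ is entropy and $H_c$ is temperature, then $\theta$ is the Carnot factor, and \eqref{eq:balance} has the form of the classical exergy balance for an environment at temperature $\Hlo$. The textbook proof of the Carnot bound rests on the Clausius inequality $\oint s_1/H_c\dt\le0$; see \citet{Sch21} for that inequality. It cannot be invoked at Port~1 of \eqref{eq:block}. Indeed, for $\Hlo>0$, \eqref{eq:power} gives $\oint s_1/H_c\dt=\oint r_1/H_c\dt$, which is positive whenever the first block dissipates. Taking $\Hlo$ as the reference level ensures $\theta\ge0$, so that $r_1$ can be discarded in \eqref{eq:balance}.
\end{remark}

\section{Example without a power surplus}\label{sec:example}

We show that the strict inequality in Assumption~\ref{ass:reach} cannot be relaxed to $E_2\ge p\Tp$. Let $x\in\R^2$, $\rho\doteq|x|^2$, and
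\[
H=\frac\rho2,\qquad
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
R=I,\qquad B_1=x,\qquad B_2=\frac{\sin(\pi\rho/2)}{\rho}\,x ,
\]
where $B_2$ extends smoothly to $x=0$. Take $\mathbb X=\{\rho\le4\}$, $\mathbb U=[-2,2]\times[-1,1]$ and $p=1$. The data are smooth, and both sets are compact convex neighborhoods of the origin, so the standing hypotheses of \citet{PWSF26} hold. We have
\[
y_1=\rho,\qquad y_2=\sin(\pi\rho/2),\qquad \dot\rho/2=-\rho+s_1+s_2 ,
\]
and the polar angle of $x\ne0$ advances at unit speed.

Since $-s_2\le1=p$, feasibility forces $-s_2=1$ almost everywhere. Hence $|y_2|=1$, and by continuity $\rho\equiv1$ or $\rho\equiv3$. It follows that $s_1=1+\rho$. Conversely, both circular motions are generated by the admissible inputs $u_1=1+1/\rho$, $u_2=-y_2$. The feasible trajectories are thus exactly these motions, and their efficiency is
\[
\eta=\eta_+=\frac1{1+\rho}.
\]
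Therefore $\phip^\star=1/2$, attained on the unit circle with smallest period $2\pi$.

Now let $|x_0|^2=3$. The input $u=0$ gives $\rho(t)=3e^{-2t}$ and reaches the optimal orbit in finite time. The only feasible trajectory from $x_0$ stays on $\rho=3$, and it closes to a feasible cycle within time $2\pi$. Assumptions~1--3 of \citet{PWSF26} therefore hold with the initial set $\{x_0\}$. Nevertheless, for every horizon,
\[
\phi^\star(x_0,T)=\tfrac14<\tfrac12=\phip^\star .
\]

\section{Conclusion}\label{sec:conclusion}

Both upper bounds of \citet{PWSF26} follow from an inequality $E_2\le\lambda D+C$. If optimal trajectories can be closed to feasible cycles in bounded time, they satisfy it with $\lambda=\phip^\star$. For block-diagonal systems under Assumption~\ref{ass:scalar}, all trajectories satisfy it with $\lambda=\etac$ and $D=E_{1,+}$, by the dissipation inequality for $H-\Hlo c$. The lower bound that matches $\phip^\star$ comes from the mean powers on a reachable optimal cycle with a power surplus, and this surplus cannot be dropped from the hypotheses.

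\end{document}
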